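# Least favourable copulas for estimating measures of concordance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koike and Hofert ranked transformed rank correlations by the variances of particular estimators, assuming known margins. We ask how hard a measure of concordance is to estimate when every estimator is allowed, and which copula is hardest at a given level of concordance. We answer both questions for Kendall's tau and for measures of degree one, a class that contains Gini's gamma and all transformed rank correlations. The key result is that any two copulas can be mapped, by a common randomization, to copulas on the two diagonals of the square without changing their concordance. This yields the exact worst efficient variance at every level. For Kendall's tau it is $4(1-|\tau|)-\frac83(1-|\tau|)^{3/2}$, it is attained by exactly one copula, and it equals the corresponding function for Gini's gamma. We also characterize when one measure is easier to estimate than another at all levels, and show that Blomqvist's beta has the smallest minimax risk in this class for every sample size and every loss.

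## 1. Introduction

A measure of concordance $\kappa$ assigns to each bivariate copula $C$ a number in $[-1,1]$, subject to the axioms of Scarsini [16]. The axioms leave much freedom, so one may prefer a measure that is easy to estimate.

Koike and Hofert [10] studied this choice for the transformed rank correlations
$$\kappa_G(C)=\mathbb E[G^{-1}(U)G^{-1}(V)],\qquad (U,V)\sim C,$$
where $G$ is symmetric with mean zero and variance one. Examples are Blomqvist's beta $\beta$, Spearman's rho $\rho_{\rm S}$ and van der Waerden's coefficient $\zeta$. Given an i.i.d. sample from $C$, they estimate $\kappa_G$ by a sample mean. Its worst asymptotic variance is the fourth moment of $G$, which is smallest for $\beta$. Their estimator of Kendall's tau $\tau$ has asymptotic variance $2(1-\tau^2)$ per observation. They leave Gini's gamma $\gamma$ and better estimators of $\tau$ open.

With known margins these estimators can be improved, because any centred function $a(U)+b(V)$ is a control variate. This raises a question about the measures themselves:

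> *Among all copulas with $\kappa(C)=r$, which one makes $\kappa$ hardest to estimate by any method, and how hard is it?*

We show that the answer lies among the *cross copulas*, which are supported on the two diagonals. For $\tau$, the worst efficient variance at level $r$ is
$$v_\tau(r)=4(1-|r|)-\tfrac83(1-|r|)^{3/2}. \tag{1}$$
The same function holds for $\gamma$, although $\tau(C)$ and $\gamma(C)$ can differ by $1/2$ [13, 14]. The minimax mean squared error of both from $n$ observations is asymptotic to $4/(3n)$, and the usual sample version of $\tau$ does not attain it. For measures of degree one, the reduction to cross copulas is exact in finite samples.

Efficient estimation of a linear functional with known margins, at a fixed distribution, is due to Bickel, Ritov and Wellner [1]; see also [15]. The efficient variance is given there by a projection that is rarely explicit, and we maximize it over all copulas. Genest and Segers [6] compare rank-based and known-margin plug-in estimators. The closest predecessor of (1) is the bound $2(1-r^2)$ of Daniels and Kendall [3] for the sample version of $\tau$, which does not use the margins. The function (1) is strictly smaller for $|r|<1$. To our knowledge, neither the reduction nor the sharp bounds at a given level have appeared before.

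The main difficulty is that $\tau$ is quadratic in $C$. We overcome it by extending an inequality of Diaconis and Graham [4] to signed measures. Comparing statistical problems by randomization is an idea of Blackwell [2], and the reduction of a bounded observation to a two-valued one goes back to Hodges and Lehmann [8].

Section 2 introduces the measures and copulas that we use. Section 3 gives the reduction, and Section 4 the variance bounds and optimal estimators. Section 5 compares measures, and Section 6 discusses limitations. The proofs are collected in Section 7.

## 2. Measures of concordance and cross copulas

Write $\mathcal C_2$ for the set of bivariate copulas, and $M$, $W$, $\Pi$ for the comonotonicity, counter-monotonicity and independence copulas. We identify $C$ with the law of
$$Z=(X,Y)=(2U-1,2V-1),\qquad (U,V)\sim C,$$
on $S=(-1,1)^2$. Throughout, $T\sim\operatorname{Unif}(0,1)$, and the data $Z_1,\dots,Z_n$ are i.i.d. from $C$.

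A measure of concordance has *degree one* if it is affine under mixtures of copulas. By [5] (see also [11, Theorem 2.4]), these measures are exactly the maps
$$\kappa(C)=\int_{(0,1)^2}(C-\Pi)\,\mathrm d\mu,$$
where $\mu$ is a Borel measure that is invariant under the eight symmetries of the square and satisfies $\int(M-\Pi)\,\mathrm d\mu=1$. For such $\kappa$, put
$$k_\kappa(x,y)=\frac14\int\chi_u(x)\chi_v(y)\,\mathrm d\mu(u,v),\qquad \chi_u(x)=\operatorname{sgn}(x)\mathbf 1_{\{|x|\ge|2u-1|\}}. \tag{2}$$
Let $\mathcal K$ consist of $\tau$ and all measures of degree one.

**Definition 1 (Profile).** The profile $R=R_\kappa:[0,1)\to\mathbb R$ of $\kappa\in\mathcal K$ is $R(t)=k_\kappa(t,t)$ if $\kappa$ has degree one, and $R(t)=2t$ if $\kappa=\tau$. We write
$$\bar R(x,y)=\tfrac12\{R(|x|)+R(|y|)\},\qquad \mathcal K_4=\{\kappa\in\mathcal K:\mathbb E[R(T)^2]<\infty\}.$$

**Example 1 (Profiles of common measures).**

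1. For $\kappa_G$, we have $k_\kappa(Z)=G^{-1}(U)G^{-1}(V)$ a.s. Thus $R(T)$ is distributed as $\xi^2$ with $\xi\sim G$, and $\kappa_G\in\mathcal K_4$ exactly when $G$ has a finite fourth moment.
2. On $(0,1)$, the profiles of $\beta$, $\rho_{\rm S}$ and $\zeta$ are $1$, $3t^2$ and $\Phi^{-1}((1+t)/2)^2$. The measure $\kappa_{\rm arc}$ induced by the Beta$(1/2,1/2)$ distribution has profile $2\sin^2(\pi t/2)$.
3. For Gini's gamma, $k_\gamma(x,y)=|x+y|-|x-y|$ and $R(t)=2t$.

**Definition 2 (Cross copula).** Let $m:(0,1)\to[-1,1]$ be measurable. Let $\varepsilon$ be a random sign with $\mathbb E[\varepsilon\mid T]=m(T)$, and let $\varepsilon_0$ be a fair sign independent of $(T,\varepsilon)$. The cross copula $C_m$ is the law of $(\varepsilon_0T,\varepsilon_0\varepsilon T)$. The set of cross copulas is denoted by $\mathcal C^\times$.

Constant functions $m$ give the mixtures of $M$ and $W$.

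**Proposition 1 (Basic properties of the profile).** *Let $\kappa\in\mathcal K$.*

1. *$R$ is nonnegative and nondecreasing, and $\mathbb E[R(T)]=1$.*
2. *If $\kappa$ has degree one, then $|k_\kappa|\le\bar R$ and $\kappa(C)=\mathbb E_C[k_\kappa]$ for all $C\in\mathcal C_2$.*
3. *$\kappa(C_m)=\mathbb E[R(T)m(T)]$. In particular, $\tau=\gamma$ on $\mathcal C^\times$.*

## 3. Reduction to cross copulas

### 3.1. An inequality for the concordance function

For finite signed measures $\lambda,\lambda'$ on $S$, define
$$q_\lambda(x,y)=\int\operatorname{sgn}(x-x')\operatorname{sgn}(y-y')\,\mathrm d\lambda(x',y'),\qquad Q(\lambda,\lambda')=\int q_\lambda\,\mathrm d\lambda'.$$
The form $Q$ is symmetric and bilinear, and $\tau(C)=Q(C,C)$. The next inequality will supply a substitute for Proposition 1 Part 2 when $\kappa=\tau$.

**Proposition 2 (Concordance with a signed measure).** *Let $C_0,C_1\in\mathcal C_2$ and $c\in\mathbb R$. Let $\lambda$ be a finite signed measure that is absolutely continuous with respect to some copula, and whose margins both equal $c$ times $\operatorname{Unif}(-1,1)$. Then*
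$$\bigl|Q(\lambda,C_0)+Q(\lambda,C_1)-c\,Q(C_0,C_1)\bigr|\le\int(|x|+|y|)\,\mathrm d|\lambda|. \tag{3}$$

For $\lambda=M$ and $C_0=C_1=C$, inequality (3) gives $1-\tau(C)\le4\,\mathbb E|U-V|$. This is the copula form [13] of the Diaconis–Graham inequality between Kendall's tau and Spearman's footrule.

### 3.2. The randomization

A *randomization* is a Markov kernel $\Gamma$ from $S$ to $S$. We write $\Gamma C$ for the law of its output when its input has law $C$.

**Proposition 3 (Reduction to cross copulas).** *Let $\kappa\in\mathcal K$ and $C_0,C_1\in\mathcal C_2$.*

1. *There is a Borel function $k$ with $|k|\le\bar R$ and $\mathbb E_{C_i}[k]=\kappa(C_i)$ for $i=0,1$.*
2. *There is a randomization $\Gamma$ that maps $\mathcal C_2$ into $\mathcal C^\times$ and satisfies $\kappa(\Gamma C_i)=\kappa(C_i)$ for $i=0,1$.*
3. *If $\kappa$ has degree one, a single such $\Gamma$ satisfies $\kappa(\Gamma C)=\kappa(C)$ for all $C\in\mathcal C_2$.*

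For a measurable loss $L\ge0$ and $\mathcal D\subseteq\mathcal C_2$, define the minimax risk
$$\mathcal R_n(\kappa,\mathcal D)=\inf_{\hat\kappa_n}\sup_{C\in\mathcal D}\mathbb E_C\,L(\hat\kappa_n,\kappa(C)),$$
where estimators may be randomized.

**Corollary 1 (Finite-sample consequences).** *Let $\kappa\in\mathcal K$ and $n\ge1$.*

1. *For every $f$-divergence $D$ and all $r_0,r_1\in[-1,1]$, the quantity*
$$\inf\{D(C_0^{\otimes n}\,\|\,C_1^{\otimes n}):\kappa(C_0)=r_0,\ \kappa(C_1)=r_1\}$$
*is unchanged when $C_0,C_1$ are restricted to $\mathcal C^\times$. In particular, it is the same for $\tau$ and $\gamma$.*
2. *If $\kappa$ has degree one, then $\mathcal R_n(\kappa,\mathcal C_2)=\mathcal R_n(\kappa,\mathcal C^\times)$ for every loss.*

**Remark 1 (Three copulas).** For $\tau$, Proposition 3 does not extend to three copulas. The map $C\mapsto\tau(\Gamma C)$ is affine by Proposition 1 Part 3, whereas $\tau$ takes the values $0$, $5/12$ and $1$ at $\Pi$, $(\Pi+M)/2$ and $M$.

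## 4. Worst asymptotic variance at a given level

### 4.1. Efficient variance

Put $\psi_C=k_\kappa$ if $\kappa$ has degree one, and $\psi_C=2q_C-\tau(C)$ if $\kappa=\tau$. In both cases, $\psi_C-\kappa(C)$ is the influence function of the usual unbiased estimator.

**Definition 3 (Efficient variance).** For $\kappa\in\mathcal K_4$, let
$$s_\kappa^2(C)=\inf_{a,b\in L^2(-1,1)}\operatorname{Var}_C\{\psi_C(X,Y)-a(X)-b(Y)\}.$$

This is the information bound for known margins; see [1]. The optimal location shift of [10] minimizes only over multiples of $G^{-1}(U)+G^{-1}(V)$.

**Definition 4 (Variance function).** Let $\kappa\in\mathcal K_4$. For $|r|<1$, let $c(r)\ge0$ be the unique solution of $\mathbb E[R(T)\wedge c]=|r|$, and put
$$v_\kappa(r)=\mathbb E\bigl[(R(T)^2-c(r)^2)_+\bigr],\qquad m_r(t)=\operatorname{sgn}(r)\min\{1,c(r)/R(t)\}.$$
The minimum is read as $1$ when $R(t)=0$. We set $v_\kappa(\pm1)=0$.

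**Proposition 4 (Exact range of the efficient variance).** *Let $\kappa\in\mathcal K_4$.*

1. *The function $v_\kappa$ is continuous, is maximal at $0$, and satisfies*
$$v_\kappa(r)=\inf_{c\ge0}\bigl\{\mathbb E[(R(T)-c)_+^2]+2c(1-|r|)\bigr\}. \tag{4}$$
2. *For every $r\in[-1,1]$,*
$$\{s_\kappa^2(C):C\in\mathcal C_2,\ \kappa(C)=r\}=[0,v_\kappa(r)].$$
*For $|r|<1$, the maximum is attained by $C_{m_r}$.*
3. *This maximizer is unique if $\kappa$ is $\tau$, $\gamma$, or $\kappa_G$ with $G$ continuous.*

**Example 2 (Explicit variance functions).**

1. For Blomqvist's beta, $v_\beta(r)=1-r^2$.
2. For $\tau$ and $\gamma$, we have $c(r)=2t_0$ with $t_0=1-\sqrt{1-|r|}$, which gives (1). For $0\le r<1$, the least favourable copula is the following. If $|X|\le t_0$, then $Y=X$. Otherwise $Y=X$ with probability $(1+t_0/|X|)/2$, and $Y=-X$ with the remaining probability.
3. For Spearman's rho, $v_{\rho_{\rm S}}(r)=\frac95(1-5t_0^4+4t_0^5)$, where $t_0\in[0,1]$ solves $3t_0^2-2t_0^3=|r|$.

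By Part 2, the best efficient variance is zero for every measure at every level. Only the worst case can therefore separate the measures.

### 4.2. Optimal estimators

The next result shows that $v_\kappa$ is an achievable limit on accuracy, uniformly over all copulas. It also shows that the limit remains in force when singular copulas are excluded.

**Proposition 5 (Minimax property of $v_\kappa$).** *Let $\kappa\in\mathcal K_4$.*

1. *There are estimators $\hat\kappa_n$, unbiased for every copula, such that*
$$\limsup_{n\to\infty}\ \sup_{C\in\mathcal C_2}\bigl\{n\operatorname{Var}_C(\hat\kappa_n)-v_\kappa(\kappa(C))\bigr\}\le0.$$
2. *For any estimators $\hat\kappa_n$, any $|r|<1$ and any $\delta>0$,*
$$\liminf_{n\to\infty}\ \sup_{C:\,|\kappa(C)-r|<\delta}n\,\mathbb E_C[(\hat\kappa_n-\kappa(C))^2]\ge v_\kappa(r).$$
*This holds even if the supremum is restricted to copulas with polynomial densities.*

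*Consequently, $n\mathcal R_n(\kappa,\mathcal C_2)\to\mathbb E[R(T)^2]$ under squared error loss.*

Thus the canonical estimator of $\kappa_G$ in [10] is asymptotically minimax over $\mathcal C_2$. The U-statistic
$$\hat\tau_n=\binom n2^{-1}\sum_{i<j}\operatorname{sgn}(X_i-X_j)\operatorname{sgn}(Y_i-Y_j)$$
is not. Under the ordinal sum of $W$ on $[0,3/4]$ and $M$ on $[3/4,1]$, the variable $q_C(Z)$ equals $-1/2$ with probability $3/4$ and $1$ otherwise. The asymptotic variance of $\hat\tau_n$ is then $4\operatorname{Var}_C(q_C)=27/16>4/3$. A single correction term removes this excess.

**Proposition 6 (Explicit estimators).**

1. *Let $n\ge2$, and let $K_i$ be the rank of $Y_i$. The estimator*
$$\tilde\tau_n=\hat\tau_n-\frac2n\sum_{i=1}^n\operatorname{sgn}(X_i)\Bigl(\frac{2K_i-n-1}{n-1}-Y_i\Bigr)$$
*is unbiased for $\tau(C)$, and $\operatorname{Var}_C(\tilde\tau_n)\le\frac4{3n}+\frac{18}{n(n-1)}$ for every $C$.*
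2. *Let $\kappa\in\mathcal K_4$ have degree one, let $|r|<1$, and put $c=c(r)$. The estimator*
$$r+\frac1n\sum_{i=1}^n\Bigl[k_\kappa(Z_i)-\frac{\operatorname{sgn}(r)}2\bigl\{R(|X_i|)\wedge c+R(|Y_i|)\wedge c\bigr\}\Bigr]$$
*is unbiased for $\kappa(C)$ for every $C$. Its variance is at most $v_\kappa(r)/n$ whenever $\kappa(C)=r$.*

## 5. Comparison of measures of concordance

**Proposition 7 (Comparison criteria).** *Let $\kappa,\kappa'\in\mathcal K$ have profiles $R,R'$.*

1. *If $\kappa,\kappa'\in\mathcal K_4$, then $v_\kappa\le v_{\kappa'}$ on $[-1,1]$ if and only if*
$$\mathbb E[(R(T)-c)_+^2]\le\mathbb E[(R'(T)-c)_+^2]\quad\text{for all }c\ge0. \tag{5}$$
2. *Every $\kappa\in\mathcal K_4$ has the same variance function as exactly one transformed rank correlation $\kappa_G$. For $\tau$ and $\gamma$, this $G$ has density $|x|/2$ on $[-\sqrt2,\sqrt2]$.*
3. *If $\kappa\in\mathcal K_4$ and $\kappa\ne\beta$, then $v_\kappa(r)>v_\beta(r)$ for all $|r|<1$.*
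4. *If $\kappa$ has degree one and $R(T)$ is smaller than $R'(T)$ in the convex order, then $\mathcal R_n(\kappa,\mathcal C_2)\le\mathcal R_n(\kappa',\mathcal C_2)$ for every $n$ and every loss.*

**Corollary 2 (Order of the common measures).** *On $[-1,1]$,*
$$v_\beta\le v_\tau=v_\gamma\le v_{\kappa_{\rm arc}}\le v_{\rho_{\rm S}}\le v_\zeta.$$
*For every $n$ and every loss, the minimax risks of $\beta,\gamma,\kappa_{\rm arc},\rho_{\rm S},\zeta$ over $\mathcal C_2$ are nondecreasing in this order, and $\beta$ minimizes the minimax risk over $\mathcal K$.*

The fourth-moment criterion of [10] is the case $c=0$ of (5). It does not suffice on its own.

**Example 3 (Crossing variance functions).** Let $G$ put masses $1/4,1/2,1/4$ at $-\sqrt2,0,\sqrt2$. Then $v_{\kappa_G}(r)=2(1-r^2)$. Spearman's rho has the smaller fourth moment, $9/5$ against $2$. At $r=20/27$, however, $v_{\rho_{\rm S}}(r)=131/135>658/729=v_{\kappa_G}(r)$.

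Kendall's tau belongs to the measures of degree two, which are characterized in [12]. Our results do not extend to that whole class, so they are not consequences of the axioms alone.

**Example 4 (A measure for which cross copulas are not least favourable).** Put
$$g_1(x)=\sqrt2\operatorname{sgn}(x)\mathbf 1_{\{|x|>1/2\}},\qquad g_2(x)=2\operatorname{sgn}(x)\mathbf 1_{\{|x|>3/4\}}.$$
Let $k_i(x,y)=g_i(x)g_i(y)$, $\kappa_i(C)=\mathbb E_C[k_i]$ and $\alpha(C)=\mathbb E_C|k_1|\in[0,1]$, and define
$$\kappa=\tfrac12\kappa_1+\tfrac12(2-\alpha)\kappa_2.$$
Up to a constant, its influence function is
$$\psi_C=\tfrac12\{k_1-\kappa_2(C)|k_1|\}+\tfrac12\{2-\alpha(C)\}k_2.$$
Splitting $g_1$ into positive and negative parts shows that both $k_1\pm|k_1|$ are 2-increasing. Hence $\psi_C$ is 2-increasing, and $\kappa$ is monotone in the concordance order. The other axioms are immediate.

On $\mathcal C^\times$ we have $\alpha=1$, and $|k_1|$ is a function of $X$. Therefore $s_\kappa^2\le\mathbb E[(k_1+k_2)^2]/4=5/2$ there.

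Now let $C$ be the law of $(\varepsilon_1T,\varepsilon_2\varphi(T))$, where the signs are fair and all three variables are independent. Take $\varphi(t)=t$ for $t>3/4$ and $\varphi(t)=3/4-t$ otherwise. Then $\psi_C=4\varepsilon_1\varepsilon_2\mathbf 1_{\{T>3/4\}}$ has conditional mean zero given $X$ and given $Y$. Thus $s_\kappa^2(C)=4>5/2$.

## 6. Concluding remarks and discussion

For Kendall's tau and the measures of degree one, the worst efficient variance is determined by one function, the profile. It is attained on cross copulas, where $\tau$ and $\gamma$ coincide. Three limitations should be noted.

- As in [10], the margins are known. The lower bounds remain valid when they are unknown, but our estimators use them.
- The order in Corollary 2 concerns worst cases and need not hold at a fixed copula. For instance, $s_\tau^2(\Pi)=4/9<1=s_\beta^2(\Pi)$.
- Proposition 7 Part 4 gives $\mathcal R_n(\gamma,\mathcal C_2)\le\mathcal R_n(\tau,\mathcal C_2)$ for every $n$. Under squared error the ratio tends to one, but we have not determined the gap for finite $n$.

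## 7. Proofs

**Proof of Proposition 1.** Let $\kappa$ have degree one. Since $M-\Pi>0$ on $(0,1)^2$, the measure $\mu$ is finite on compact sets, so (2) is finite. The function $k_\kappa$ is symmetric, odd in each argument, and nonnegative and nondecreasing on $[0,1)^2$. It is 2-increasing because each $\chi_u$ is nondecreasing. Hence
$$2k_\kappa(x,y)\le k_\kappa(x,x)+k_\kappa(y,y)=2\bar R(x,y).$$
Replacing $y$ by $-y$ gives $|k_\kappa|\le\bar R$.

Almost surely, $\chi_u(X)=\mathbf 1_{\{U>u\}}+\mathbf 1_{\{U>1-u\}}-1$. Thus $\mathbb E_C[\chi_u(X)\chi_v(Y)]$ is the sum of $C-\Pi$ at $(u,v)$, $(1-u,v)$, $(u,1-v)$ and $(1-u,1-v)$. For $C=M$, Tonelli's theorem and the invariance of $\mu$ give $\mathbb E[R(T)]=1$. For general $C$, Fubini's theorem applies because $\frac14\int|\chi_u(x)\chi_v(y)|\,\mathrm d\mu=|k_\kappa|\le\bar R$, and it gives $\mathbb E_C[k_\kappa]=\kappa(C)$. Under $C_m$ we have $k_\kappa(Z)=\varepsilon R(T)$, which proves Part 3.

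For $\tau$, Part 1 is clear. If two points on the diagonals have different values of $|x|$, then $\operatorname{sgn}(x-x')\operatorname{sgn}(y-y')$ is the sign $\varepsilon$ of the outer point. Under $C_m$, therefore,
$$q_{C_m}(Z)=\varepsilon T+\int_T^1m(t)\,\mathrm dt. \tag{6}$$
Taking expectations gives $\tau(C_m)=\mathbb E[2Tm(T)]$. ∎

**Proof of Proposition 2.** A finite positive measure $\pi$ with distribution function $H$ and continuous marginal distribution functions $F_1,F_2$ satisfies
$$q_\pi(x,y)=4H(x,y)-2F_1(x)-2F_2(y)+\pi(S). \tag{7}$$
For fixed margins, $q_\pi$ is thus pointwise largest for the comonotone measure and smallest for the counter-monotone one.

*Step 1.* Let $\pi_0,\pi_1$ be positive measures with the same atomless margins, and let $\pi^*$ be the comonotone measure with these margins. We claim that
$$Q(\pi^*-\pi_0,\pi^*-\pi_1)\ge0. \tag{8}$$
After normalizing and applying the marginal distribution functions, we may assume that $\pi_0,\pi_1$ are copulas and $\pi^*=M$. Take independent $(U,V)\sim\pi_0$ and $(U',V')\sim\pi_1$, and let $p$ be the probability that they are discordant. Then
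$$Q(\pi_0,\pi_1)=1-2p,\qquad Q(\pi_0,M)=1-2\mathbb E|U-V|,\qquad Q(M,\pi_1)=1-2\mathbb E|U'-V'|.$$
If $\operatorname{sgn}(U-U')\ne\operatorname{sgn}(V-V')$, one of these signs differs from $\operatorname{sgn}(V-U')$. So $U'$ lies between $U$ and $V$, or $V$ lies between $U'$ and $V'$. Hence $p\le\mathbb E|U-V|+\mathbb E|U'-V'|$, which is (8).

*Step 2.* Suppose that $c=1$. Let $\lambda=\lambda_+-\lambda_-$ be the Jordan decomposition, and put $w=\lambda_-(S)$. Both parts have atomless margins. Let $\nu_+$ be comonotone with the margins of $\lambda_+$, let $\nu_-$ be counter-monotone with the margins of $\lambda_-$, and put $\nu=\nu_+-\nu_-$. By (7), $Q(\lambda,C_i)\le Q(\nu,C_i)$.

The positive measures $\pi_i=C_i+\nu_-$ have the margins of $\nu_+$, and $\nu_+-\pi_i=\nu-C_i$. So (8) gives $Q(\nu-C_0,\nu-C_1)\ge0$. Together these inequalities yield
$$Q(\lambda,C_0)+Q(\lambda,C_1)-Q(C_0,C_1)\le Q(\nu,\nu)=(1+w)^2-w^2-2Q(\nu_+,\nu_-). \tag{9}$$

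*Step 3.* Let $F_1,F_2$ be the marginal distribution functions of $\nu_-$. Those of $\nu_+$ are $(1+x)/2+F_1(x)$ and $(1+y)/2+F_2(y)$. By (7),
$$q_{\nu_+}(x,y)=1+w-|x-y+2F_1(x)-2F_2(y)|\ge1+w-|x|-|y|-2|F_1(x)-F_2(y)|.$$
Counter-monotonicity gives $\int|F_1(x)-F_2(y)|\,\mathrm d\nu_-=\int_0^w|2s-w|\,\mathrm ds=w^2/2$. Since $\nu_-$ and $\lambda_-$ have the same margins,
$$Q(\nu_+,\nu_-)\ge w-\int(|x|+|y|)\,\mathrm d\lambda_-.$$
The right side of (9) is therefore at most
$$1+2\int(|x|+|y|)\,\mathrm d\lambda_-=\int(|x|+|y|)\,\mathrm d|\lambda|,$$
where we used $\int(|x|+|y|)\,\mathrm d\lambda=1$.

Reflecting $\lambda,C_0,C_1$ by $(x,y)\mapsto(x,-y)$ changes the sign of $Q$ and preserves the last integral. This proves (3) for $c=1$. For $c\ne0$, apply this case to $\lambda/c$. For $c=0$, apply the result to $\lambda+\delta C_0$ and let $\delta\downarrow0$. ∎

**Proof of Proposition 3.**

1) For degree one, take $k=k_\kappa$. Let $\kappa=\tau$, so that $\bar R=|x|+|y|$, and put $P=(C_0+C_1)/2$. Let $\mathcal W$ be the linear space of all $w\in L^1(P)$ such that both margins of $wP$ equal $\mathbb E_P[w]$ times $\operatorname{Unif}(-1,1)$. On $\mathcal W$, define
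$$\ell(w)=\mathbb E_P\bigl[w\{q_{C_0}+q_{C_1}-Q(C_0,C_1)\}\bigr].$$
Proposition 2 gives $|\ell(w)|\le\mathbb E_P[\bar R|w|]$. By the Hahn–Banach theorem, $\ell$ extends to a functional of norm at most one on $L^1(\bar RP)$. Hence there is a Borel function $k$ with $|k|\le\bar R$ and
$$\ell(w)=\mathbb E_P[wk],\qquad w\in\mathcal W. \tag{10}$$
Taking $w=\mathrm dC_i/\mathrm dP$ gives $\mathbb E_{C_i}[k]=Q(C_i,C_i)=\tau(C_i)$.

2) Given $(x,y)$, draw independently

- a number $T$ equal to $|x|$ or $|y|$, each with probability $1/2$;
- a sign $\varepsilon$ with mean $k(x,y)/\bar R(x,y)$, where $0/0=0$;
- a fair sign $\varepsilon_0$.

Let $\Gamma$ return $(\varepsilon_0T,\varepsilon_0\varepsilon T)$. If the input has law $C\in\mathcal C_2$, then $T$ is uniform, so $\Gamma C\in\mathcal C^\times$. By Proposition 1 Part 3,
$$\kappa(\Gamma C)=\mathbb E[\varepsilon R(T)]=\mathbb E_C[k].$$

3) With $k=k_\kappa$, the last expression equals $\kappa(C)$ for every $C$. ∎

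**Proof of Corollary 1.** Apply $\Gamma$ independently to each observation. Part 1 follows from the data processing inequality and the identity $\tau=\gamma$ on $\mathcal C^\times$. For Part 2, an estimator applied to the randomized data has the same risk at $C$ as the original estimator has at $\Gamma C$. Hence $\mathcal R_n(\kappa,\mathcal C_2)\le\mathcal R_n(\kappa,\mathcal C^\times)$, and the reverse inequality is trivial. ∎

**Proof of Proposition 4.**

1) The expression in braces in (4) is convex in $c$, with derivative $2\mathbb E[R(T)\wedge c]-2|r|$. For $|r|<1$ it is minimized at $c=c(r)$. There $1-|r|=\mathbb E[(R(T)-c)_+]$, so the minimum is $v_\kappa(r)$. For $|r|=1$ the infimum is zero. By (4), the even function $v_\kappa$ is nonincreasing, concave and upper semicontinuous on $[0,1]$. It is therefore continuous.

2) The orthogonal complement in $L^2(C)$ of the additive functions $a(X)+b(Y)$ is
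$$\mathcal H_C=\{h\in L^2(C):\mathbb E[h\mid X]=\mathbb E[h\mid Y]=0\}.$$
Thus $s_\kappa^2(C)=\mathbb E_C[h_C^2]$, where $h_C$ is the projection of $\psi_C$ onto $\mathcal H_C$.

Take the function $k$ constructed in the proof of Proposition 3 with $C_0=C_1=C$. Its projection is also $h_C$. For degree one, $k=\psi_C$. For $\tau$, the claim follows from (10) because $\mathcal H_C\subseteq\mathcal W$.

Let $r=\kappa(C)$. By reflection we may assume that $r\ge0$. For $c\ge0$, put
$$e=\bar R-k,\qquad d=\tfrac12\{(R(|X|)-c)_++(R(|Y|)-c)_+\},\qquad f=d-e.$$
Then $f-k$ is additive, $\mathbb E[e]=1-r$, and $0\le e\le2\bar R\le2d+2c$. Consequently,
$$s_\kappa^2(C)\le\mathbb E[f^2]=\mathbb E[d^2]+\mathbb E[e(e-2d)]\le\mathbb E[(R(T)-c)_+^2]+2c(1-r). \tag{11}$$
By (4), $s_\kappa^2(C)\le v_\kappa(r)$. This settles the case $|r|=1$.

Under $C_m$, the function $\psi_C$ equals $\varepsilon R(T)$ plus a function of $T=|X|$; for $\tau$, use (6). Moreover, $R(T)\{\varepsilon-m(T)\}\in\mathcal H_{C_m}$, because each of $\operatorname{sgn}X$ and $\operatorname{sgn}Y$ is independent of $(T,\varepsilon)$. Therefore
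$$h_{C_m}=R(T)\{\varepsilon-m(T)\},\qquad s_\kappa^2(C_m)=\mathbb E[R(T)^2\{1-m(T)^2\}]. \tag{12}$$
For $|r|<1$, the choice $m=m_r$ gives $\kappa=r$ and $s_\kappa^2=v_\kappa(r)$. The choice $m(t)=\operatorname{sgn}(t-t_1)$ with a suitable $t_1$ gives $\kappa=r$ and $s_\kappa^2=0$. Convex combinations of these two functions give all intermediate values.

3) In the stated cases, $R$ is strictly increasing. Let $0\le r<1$ and $c=c(r)$, and suppose that equality holds throughout (11). Then, almost surely,
$$f=h_C,\qquad (R(|X|)-c)_+=(R(|Y|)-c)_+,\qquad e\in\{0,2d+2c\}. \tag{13}$$
Choose $t_0\in[0,1)$ with $R<c$ on $(0,t_0)$ and $R>c$ on $(t_0,1)$. By (13), $C$ is concentrated on the union of
$$O=\{|x|=|y|>t_0\}\quad\text{and}\quad I=(-t_0,t_0)^2.$$

On $O$, write $T=|X|$ and $\varepsilon=\operatorname{sgn}(XY)$. Uniformity of the margins makes both $\operatorname{sgn}X$ and $\operatorname{sgn}Y$ fair given $T$. Opposite sign patterns thus have equal conditional probabilities, so $C$ agrees on $O$ with some $C_m$. As in (6), $\psi_C-\varepsilon R(T)$ is a function of $T$ on $O$.

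The indicator of $O$ is almost surely a function of $X$ alone and also of $Y$ alone. Multiplication by it therefore commutes with the projection onto $\mathcal H_C$, and $h_C=R(T)\{\varepsilon-m(T)\}$ on $O$. By (13), also $h_C\in\{R(T)-c,-R(T)-c\}$ there. These values are nonzero, so $|m|<1$. Comparing the positive values gives $m=c/R$ almost everywhere on $(t_0,1)$. Hence $C=C_{m_r}$ on $O$.

It remains to show that $X=Y$ on $I$ when $t_0>0$. On $I$ we have $e\le2\bar R<2c$, so $e=0$ by (13). For $\gamma$, and for $\kappa_G$ with $G$ continuous, the identity $k_\kappa=\bar R$ forces $X=Y$.

For $\tau$, pairs with at least one point in $O$ contribute equally to $\tau(C)$ and $\tau(C_{m_r})$. These two numbers are equal, so two independent points of $C$ in $I$ are almost surely concordant. The restriction of $C$ to $I$ is then a rescaled copula with Kendall's tau equal to one, which must be $M$. ∎

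**Proof of Proposition 5.** We use Hoeffding's formula [9]. A U-statistic with square-integrable symmetric kernel $J$ has variance
$$\frac{4(n-2)\operatorname{Var}(\mathbb E[J(Z,Z')\mid Z])+2\operatorname{Var}(J(Z,Z'))}{n(n-1)}. \tag{14}$$

1) Let $g_1,g_2,\dots$ enumerate the functions $a(x)+b(y)$ in which $a,b$ are polynomials with rational coefficients and zero integral over $(-1,1)$. Put $\Sigma_j(C)=\operatorname{Var}_C(\psi_C-g_j)$. By density and Proposition 4,
$$\inf_j\Sigma_j(C)=s_\kappa^2(C)\le v_\kappa(\kappa(C)).$$

Each $\Sigma_j$ is continuous on the compact space $(\mathcal C_2,\|\cdot\|_\infty)$. For $\tau$, this follows from (7) and weak convergence. For degree one, the discontinuities of $k_\kappa$ lie on countably many horizontal and vertical lines, which are null for every copula. The bound $k_\kappa^2\le\{R(|X|)^2+R(|Y|)^2\}/2$ supplies uniform integrability.

Fix $\eta>0$. Finitely many of the open sets $A_j=\{\Sigma_j<v_\kappa\circ\kappa+\eta\}$ cover $\mathcal C_2$. Choose $\delta>0$ so that every open ball of radius $\delta$ lies in one of them. Fix a finite $\delta/3$-net of $\mathcal C_2$, and assign to each net point the index of a covering set that contains its $\delta$-ball.

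From the first $\lceil\sqrt n\rceil$ observations, select a net point nearest to the empirical distribution function of the $(U_i,V_i)$. Let $\hat\jmath$ be its index. If the empirical distribution function is within $\delta/3$ of $C$, then $C\in A_{\hat\jmath}$. By Chebyshev's inequality on a fixed fine grid, the probability of this event tends to one uniformly in $C$.

From the remaining $n'$ observations, compute the sample mean of $k_\kappa$, or $\hat\tau_{n'}$ if $\kappa=\tau$, and subtract the sample mean of $g_{\hat\jmath}$. Given $\hat\jmath$, this estimator is unbiased. Its conditional variance is $\Sigma_{\hat\jmath}(C)/n'+O(n^{-2})$ uniformly in $C$, by (14) in the case of $\tau$.

The finitely many $\Sigma_j$ are bounded, and $n'/n\to1$. Hence, for all large $n$, the variance is at most $\{v_\kappa(\kappa(C))+2\eta\}/n$ for every $C$. Letting $\eta$ decrease to zero sufficiently slowly with $n$ proves Part 1.

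2) Put $m=m_r$. For $A>0$, let $\phi=R\wedge A$ and $h=\phi(T)\{\varepsilon-m(T)\}$, so that $|h|\le2A$. For $|\theta|\le1/(4A)$, the measure $C^\theta=(1+\theta h)C_m$ is the cross copula associated with $m+\theta\phi(1-m^2)$. Thus
$$\kappa(C^\theta)=r+\theta B,\qquad B=\int_0^1R\phi(1-m^2)\,\mathrm dt\ge\mathbb E[h^2]>0.$$

Let $C_N^\theta$ be the Bernstein approximation of order $N$ to $C^\theta$. It has a polynomial density and converges uniformly to $C^\theta$. It arises by a randomization that replaces $(U,V)$ with independent beta variables whose parameters depend on $\lceil NU\rceil$ and $\lceil NV\rceil$. Hence $C_N^\theta=(1+\theta h_N)C_N^0$, where $h_N$ is a conditional expectation of $h$. For $|\theta|\le\eta\le1/(4A)$, the Fisher information of this family is at most $\mathbb E[h^2]/(1-2A\eta)$.

The functions $p_N(\theta)=\kappa(C_N^\theta)$ are polynomials of degree at most two that converge pointwise to $r+\theta B$. So $p_N(0)\to r$ and $p_N'(0)\to B$. Take $N$ large and then $\eta$ small, so that $|p_N-r|<\delta$ on $[-\eta,\eta]$.

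The prior density $\omega(\theta)=\eta^{-1}\cos^2(\pi\theta/(2\eta))$ on $[-\eta,\eta]$ has mean zero and information $\pi^2/\eta^2$. Since $p_N'$ is affine, $\int p_N'\omega=p_N'(0)$. The van Trees inequality [7] gives
$$\int\mathbb E_{C_N^\theta}[(\hat\kappa_n-p_N(\theta))^2]\,\omega(\theta)\,\mathrm d\theta\ge\frac{p_N'(0)^2}{n\mathbb E[h^2]/(1-2A\eta)+\pi^2/\eta^2}.$$
Multiply by $n$ and let $n\to\infty$, then $\eta\to0$, and then $N\to\infty$. The limit inferior in Part 2 is at least $B^2/\mathbb E[h^2]\ge B$. As $A\to\infty$, $B$ increases to $v_\kappa(r)$ by (12).

The last assertion follows from Parts 1 and 2, since $\max v_\kappa=v_\kappa(0)=\mathbb E[R(T)^2]$. ∎

**Proof of Proposition 6.**

1) The estimator $\tilde\tau_n$ is the U-statistic with kernel
$$J(z,z')=\operatorname{sgn}(y-y')\{\operatorname{sgn}(x-x')-\operatorname{sgn}x+\operatorname{sgn}x'\}+y\operatorname{sgn}x+y'\operatorname{sgn}x'.$$
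The expression in braces is almost surely $\pm1$, so $|J|\le3$. Since $\mathbb E[\operatorname{sgn}(y-Y')]=y$, we obtain $\mathbb E[J]=\tau(C)$ and
$$\mathbb E[J(z,Z')]=q_C(x,y)-q_C(0,y)+\mathbb E[Y\operatorname{sgn}X].$$
Moreover,
$$|q_C(x,y)-q_C(0,y)|\le2\Pr(X'\text{ lies between }0\text{ and }x)=|x|.$$
Thus $\operatorname{Var}(\mathbb E[J\mid Z])\le\mathbb E[X^2]=1/3$, and (14) gives the bound.

2) Unbiasedness follows from $\mathbb E[R(T)\wedge c]=|r|$. For $r\ge0$, the summand is the function $f$ in (11), so its second moment is at most $v_\kappa(r)$ when $\kappa(C)=r$. The case $r<0$ follows by reflection. ∎

**Proof of Proposition 7.**

1) Sufficiency follows from (4). For necessity, observe that
$$\mathbb E[(R(T)-c)_+^2]=\max_{0\le r\le1}\{v_\kappa(r)-2c(1-r)\}. \tag{15}$$
Indeed, (4) gives the inequality "$\ge$", and equality holds at $r=\mathbb E[R(T)\wedge c]$.

2) By (15), $v_\kappa$ determines $c\mapsto\mathbb E[(R(T)-c)_+^2]$. The second derivative of this function is $2\Pr(R(T)>c)$ almost everywhere. Thus $v_\kappa$ and the law of $R(T)$ determine each other. By Example 1, the required $G$ is the law of $\varepsilon_0\sqrt{R(T)}$. For $R(t)=2t$, it has the stated density.

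3) Taking $m\equiv r$ in (12) gives $v_\kappa(r)\ge(1-r^2)\mathbb E[R(T)^2]$. This exceeds $1-r^2$ unless $R\equiv1$ on $(0,1)$. In that case $\kappa$ has degree one, and $R(s\wedge t)\le k_\kappa(s,t)\le R(s\vee t)$ for $s,t\in(0,1)$. Hence $k_\kappa(x,y)=\operatorname{sgn}(xy)$ and $\kappa=\beta$.

4) By Strassen's theorem [17], two integrable laws in convex order admit a martingale coupling. Composing this coupling with the conditional law of $T'$ given $R'(T')$, for $T'$ uniform, gives a pair of uniform variables with $\mathbb E[R'(T')\mid T]=R(T)$.

In the randomization of Proposition 3 Part 3, draw $T'$ from its conditional law given $T$ and return $(\varepsilon_0T',\varepsilon_0\varepsilon T')$. This maps each $C$ to a cross copula $C'$ with
$$\kappa'(C')=\mathbb E[\varepsilon R'(T')]=\mathbb E[\varepsilon R(T)]=\kappa(C).$$
Applied to the randomized data, any estimator of $\kappa'$ becomes an estimator of $\kappa$ with no larger maximal risk. ∎

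**Proof of Corollary 2.** Suppose that $R'-R$ is first nonpositive and then nonnegative on $(0,1)$. Both profiles are nondecreasing with integral one, so $\int_t^1R\le\int_t^1R'$ for all $t$. This is the convex order between $R(T)$ and $R'(T)$, and it implies (5).

The sign condition holds for consecutive members of the list
$$1,\qquad 2t,\qquad 2\sin^2(\pi t/2),\qquad 3t^2,\qquad \Phi^{-1}((1+t)/2)^2.$$
For the first pair it is clear. For the second, $1-\cos(\pi t)-2t$ vanishes at $0,1/2,1$, is convex on $[0,1/2]$ and is concave on $[1/2,1]$. For the last two, $\sin(\pi t/2)/t$ decreases and $\Phi^{-1}((1+t)/2)/t$ increases.

The sign condition also holds when $R\equiv1$ and $R'$ is any profile. Parts 1 and 4 of Proposition 7 now give all the assertions. ∎
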